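\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\Fb}{\bar{F}}
\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lab}{\boldsymbol{\la}}
\newcommand{\pb}{\boldsymbol{p}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\st}{\leq_{\rm st}}
\newcommand{\wsup}{\stackrel{\rm w}{\preceq}}
\newcommand{\wsub}{\preceq_{\rm w}}
\newcommand{\maj}{\stackrel{\rm m}{\preceq}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{A short proof of the stochastic comparison of the largest claim amounts from portfolios of two interdependent risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y_i=I_{p_i}X_{\la_i}$, $i=1,2$, be claim amounts, where the severities $X_{\la_i}$ are joined by a copula and the Bernoulli indicators $I_{p_i}$ are independent of each other and of the severities. Nadeb, Torabi and Dolati gave conditions on the marginals, the copula and the parameters under which majorization orders the largest claims of two such portfolios in the usual stochastic order. We prove their theorem by applying one elementary inequality twice. The proof needs neither their assumption of positive quadrant dependence nor their log-concavity assumption. Like the original proof, it requires that the severity parameters be listed in increasing order or that the copula be symmetric. The original statement leaves this convention out, and we show by an example that it cannot be dropped.
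\end{abstract}

\noindent\textbf{Keywords} Copula, Largest claim amount, Majorization, Usual stochastic order.

\section{Introduction}
Consider two insurance policies. Policy $i$ has a non-negative severity $X_{\la_i}$ with distribution function $F(x;\la_i)$ and survival function $\Fb(x;\la_i)$, where the parameter ranges over an interval. It produces a claim when a Bernoulli variable $I_{p_i}$ with mean $p_i\in(0,1]$ equals one. The severities have copula $C$, and the indicators are independent of each other and of the severities. The largest claim amount is
\[
Y_{2:2}=\max(I_{p_1}X_{\la_1},I_{p_2}X_{\la_2}).
\]
We write $Y^*_{2:2}$ for the largest claim amount of a second portfolio with the same copula, in which the parameter vectors $\lab,\pb$ are replaced by $\lab^*,\pb^*$.

Whether a more heterogeneous portfolio has a stochastically larger maximal claim has been studied in many models; see Barmalzan et al. \citeyearpar{bar}, Balakrishnan et al. \citeyearpar{bal}, Zhang et al. \citeyearpar{zcz}, Das and Kayal \citeyearpar{dk} and Das \citeyearpar{das}. For dependent severities, the main theorem of \citet[Theorem 3.3]{ntd} makes the following assumptions:
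\begin{itemize}
\item[(a)] $h:(0,1]\to(0,\infty)$ is differentiable, strictly increasing and concave, and $h^{-1}$ is log-concave;
\item[(b)] $\la\mapsto\Fb(x;\la)$ is decreasing and convex for each $x\geq0$;
\item[(c)] $C$ is positively quadrant dependent (PQD), that is, $C(v_1,v_2)\geq v_1v_2$, and
\begin{equation}\label{der}
\partial_1C(v_1,v_2)\geq\partial_2C(v_1,v_2)\quad\text{for } 0\leq v_1\leq v_2\leq1;
\end{equation}
\item[(d)] $(\la_1-\la_2)(p_1-p_2)\leq0$ and $(\la^*_1-\la^*_2)(p^*_1-p^*_2)\leq0$.
\end{itemize}
With $h(\pb)=(h(p_1),h(p_2))$ and the orders recalled in Section \ref{sec2}, its conclusion is
\begin{equation}\label{goal}
h(\pb^*)\maj h(\pb)\ \text{ and }\ \lab^*\wsup\lab\ \Longrightarrow\ Y^*_{2:2}\st Y_{2:2}.
\end{equation}
Their proof also relabels the policies so that $\la_1\leq\la_2$ and $\la^*_1\leq\la^*_2$. This is harmless for symmetric copulas, which include all those in their examples. For other copulas it is a genuine assumption: Example \ref{ex2} satisfies (a)--(d) and violates \eqref{goal}. We therefore state it explicitly.

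The original proof splits the distribution function of $Y_{2:2}$ into its value under independence and a correction term. It differentiates the two pieces separately with respect to $h(\pb)$, and it needs the PQD and log-concavity assumptions to control the correction. A third gradient computation deals with $\lab$. Each of the three is followed by the differential criterion for weak majorization in \citet[Theorem 3.A.7]{moa}.

Our observation is that indicators and severities play the same role. Conditioning on either of them puts the distribution function in the form
\[
d+aw_1+bw_2+cK(w_1,w_2),\qquad a\geq b\geq0,\quad c\geq0,
\]
where $K$ is a copula. One lemma, proved in a few lines, then gives both the comparison in $\pb$ and the comparison in $\lab$. Nothing is differentiated with respect to a parameter, and no theorem on majorization is quoted.

Several ingredients are not new. Changing $\pb$ and $\lab$ one at a time, and conditioning on the indicators, are taken from \citet{ntd}. Lemma \ref{key} is a two-variable form of the classical transfer argument; see \citet{hlp} and \citet[Chapters 3 and 5]{moa}. Among later works on dependent portfolios, \citet{tn} represent extreme claims by distorted distributions, and \citet{pan} treat the proportional odds model. We have not compared our hypotheses with the full texts of these two papers or of \citet{zcz}. Our contribution is the short proof, and we claim no priority for the weaker hypotheses that it allows.

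Section \ref{sec2} contains the definitions and the lemma. Section \ref{sec3} contains the comparison theorems and two examples.

\section{Basic definitions and prerequisites}\label{sec2}
The words increasing and decreasing are used in the weak sense. General references for the notions below are \citet{ss}, \citet{moa} and \citet{nel}.

\begin{definition}
The usual stochastic order $X\st Y$ means that ${\rm P}(Y\leq x)\leq{\rm P}(X\leq x)$ for every $x\in\R$.
\end{definition}

\begin{definition}
For $\sv,\sv^*\in\R^2$ we write
\begin{itemize}
\item[(i)] $\sv^*\wsup\sv$ (weak supermajorization) if $\min(s_1,s_2)\leq\min(s^*_1,s^*_2)$ and $s_1+s_2\leq s^*_1+s^*_2$;
\item[(ii)] $\sv^*\wsub\sv$ (weak submajorization) if $-\sv^*\wsup-\sv$;
\item[(iii)] $\sv^*\maj\sv$ (majorization) if both (i) and (ii) hold.
\end{itemize}
\end{definition}

\begin{definition}
Let $\LL$ be the class of functions $L:[0,1]^2\to\R$ that increase in each argument and satisfy
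\begin{equation}\label{tr}
L(w_1,w_2)\leq L(w_1+\delta,w_2-\delta)\quad\text{whenever }\delta\geq0\text{ and }w_1+\delta\leq w_2-\delta.
\end{equation}
\end{definition}

Every copula satisfying \eqref{der} belongs to $\LL$, since $\partial_1C-\partial_2C$ is its derivative in the direction $(1,-1)$.\footnote{No extra smoothness is needed. A copula is Lipschitz, so by the theorems of Rademacher and Fubini it is differentiable at almost every point of almost every line $w_1+w_2={\rm const}$. Integration gives \eqref{tr} on those lines, and continuity gives it on the others.} In particular, so does the product $w_1w_2$. The transfer in \eqref{tr} adds $(a-b)\delta$ to $aw_1+bw_2$. Hence, for any constant $d$,
\begin{equation}\label{cone}
K\in\LL,\quad a\geq b\geq0,\quad c\geq0\quad\Longrightarrow\quad d+aw_1+bw_2+cK(w_1,w_2)\in\LL.
\end{equation}

\begin{lemma}\label{key}
Let $L\in\LL$, and let $g$ be an increasing concave function from an interval $J$ into $[0,1]$. If $s_1\leq s_2$ and $s^*_1\leq s^*_2$ are points of $J$ with $\sv^*\wsup\sv$, then
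\[
L\big(g(s_1),g(s_2)\big)\leq L\big(g(s^*_1),g(s^*_2)\big).
\]
\end{lemma}
\begin{proof}
We have $s_1\leq s^*_1$, so monotonicity settles the case $s_2\leq s^*_2$. Otherwise, the interval $[s_1,s^*_1]$ lies to the left of $[s^*_2,s_2]$ and is at least as long. As $g$ is increasing and concave,
\[
0\leq\delta:=g(s_2)-g(s^*_2)\leq g(s^*_1)-g(s_1).
\]
Thus $g(s_1)+\delta\leq g(s^*_1)\leq g(s^*_2)=g(s_2)-\delta$. By \eqref{tr} and then monotonicity,
\[
L\big(g(s_1),g(s_2)\big)\leq L\big(g(s_1)+\delta,g(s^*_2)\big)\leq L\big(g(s^*_1),g(s^*_2)\big).\qedhere
\]
\end{proof}

\section{Main results}\label{sec3}
We keep the model of the introduction and put $q_i=1-p_i$. Claim amounts are non-negative, so it suffices to compare distribution functions at a fixed $x\geq0$.

The first theorem varies the occurrence probabilities. It holds for every copula.

\begin{theorem}\label{t1}
Let $\lab^*=\lab$, $\la_1\leq\la_2$, $p_1\geq p_2$ and $p^*_1\geq p^*_2$. Suppose that
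\begin{itemize}
\item[{\rm (i)}] $h:(0,1]\to\R$ is continuous, strictly increasing and concave;
\item[{\rm (ii)}] $\la\mapsto\Fb(x;\la)$ is decreasing for each $x\geq0$.
\end{itemize}
Then $h(\pb^*)\wsub h(\pb)$ implies $Y^*_{2:2}\st Y_{2:2}$.
\end{theorem}
\begin{proof}
Let $\pi_{jk}={\rm P}\big(\mathbf{1}\{X_{\la_1}>x\}=j,\ \mathbf{1}\{X_{\la_2}>x\}=k\big)$. We have $Y_{2:2}\leq x$ exactly when no policy with severity above $x$ makes a claim. Conditioning on the severities therefore gives
\begin{equation}\label{G1}
{\rm P}(Y_{2:2}\leq x)=\pi_{00}+\pi_{10}\,q_1+\pi_{01}\,q_2+\pi_{11}\,q_1q_2.
\end{equation}
Since $\pi_{10}-\pi_{01}=\Fb(x;\la_1)-\Fb(x;\la_2)\geq0$, this function of $(q_1,q_2)$ is in $\LL$ by \eqref{cone}. Apply Lemma \ref{key} with $\sv=-h(\pb)$, $\sv^*=-h(\pb^*)$ and $g(s)=1-h^{-1}(-s)$. This $g$ is increasing and concave because $h^{-1}$ is increasing and convex, and it satisfies $g(s_i)=1-p_i$ and $g(s^*_i)=1-p^*_i$.
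\end{proof}

Exchanging the roles of severities and indicators gives the comparison in $\lab$.

\begin{theorem}\label{t2}
Let $\pb^*=\pb$, $p_1\geq p_2$, $\la_1\leq\la_2$ and $\la^*_1\leq\la^*_2$. Suppose that
\begin{itemize}
\item[{\rm (i)}] $\la\mapsto\Fb(x;\la)$ is decreasing and convex for each $x\geq0$;
\item[{\rm (ii)}] $C\in\LL$.
\end{itemize}
Then $\lab^*\wsup\lab$ implies $Y^*_{2:2}\st Y_{2:2}$.
\end{theorem}
\begin{proof}
Let $v_i=F(x;\la_i)$. Conditioning on the indicators gives
\begin{equation}\label{G2}
{\rm P}(Y_{2:2}\leq x)=q_1q_2+p_1q_2\,v_1+q_1p_2\,v_2+p_1p_2\,C(v_1,v_2).
\end{equation}
Since $p_1q_2-q_1p_2=p_1-p_2\geq0$, this function of $(v_1,v_2)$ is in $\LL$ by \eqref{cone}. Apply Lemma \ref{key} with $\sv=\lab$, $\sv^*=\lab^*$ and the increasing concave function $g(s)=F(x;s)$.
\end{proof}

The two comparisons combine into the main theorem.

\begin{theorem}\label{t3}
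Suppose that
\begin{itemize}
\item[{\rm (i)}] $h:(0,1]\to\R$ is continuous, strictly increasing and concave;
\item[{\rm (ii)}] $\la\mapsto\Fb(x;\la)$ is decreasing and convex for each $x\geq0$;
\item[{\rm (iii)}] $C$ satisfies \eqref{der} or, more generally, $C\in\LL$;
\item[{\rm (iv)}] either $C$ is symmetric, or $\la_1\leq\la_2$ and $\la^*_1\leq\la^*_2$.
\end{itemize}
If $(\la_1-\la_2)(p_1-p_2)\leq0$ and $(\la^*_1-\la^*_2)(p^*_1-p^*_2)\leq0$, then
\[
h(\pb^*)\wsub h(\pb)\ \text{ and }\ \lab^*\wsup\lab\ \Longrightarrow\ Y^*_{2:2}\st Y_{2:2}.
\]
\end{theorem}
\begin{proof}
For symmetric $C$, exchanging the two policies of a portfolio leaves \eqref{G2} unchanged. So in both cases of (iv) we may take $\la_1\leq\la_2$ and $\la^*_1\leq\la^*_2$. We may also take $p_1\geq p_2$: this is forced if $\la_1<\la_2$, and \eqref{G2} is symmetric in $p_1,p_2$ if $\la_1=\la_2$. Likewise we may take $p^*_1\geq p^*_2$. Let $Z$ be the largest claim amount for the parameters $\lab$ and $\pb^*$. Then $Y^*_{2:2}\st Z$ by Theorem \ref{t2}, and $Z\st Y_{2:2}$ by Theorem \ref{t1}.
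\end{proof}

Majorization implies weak submajorization, so Theorem \ref{t3} gives \eqref{goal} under (a)--(d) and the labelling convention (iv). As \citet{ntd} observe, condition (ii) holds for the scale model $\Fb(\la x)$ with a decreasing baseline density, for the proportional hazard rate model $[\Fb(x)]^{\la}$ and for the transmuted-G model $\Fb(x)(1-\la F(x))$.

The proof of Theorem \ref{t2} also allows dependent indicators. The four weights in \eqref{G2} become the probabilities of the indicator values $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$, and we only need the second to be at least the third. A Schur-concave copula is symmetric and belongs to $\LL$, so after exchanging labels this also proves Theorem 3.7 of \citet{ntd}.

The first example satisfies the hypotheses of Theorem \ref{t3}, but neither (a) nor (c).

\begin{example}\label{ex1}
Take Pareto severities, $\Fb(x;\la)=x^{-\la}$ for $x\geq1$, with the Farlie--Gumbel--Morgenstern copula $C(u,v)=uv+\theta uv(1-u)(1-v)$ and $-1\leq\theta<0$. This copula is not PQD. It satisfies \eqref{der}, because
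\[
\partial_1C-\partial_2C=(v-u)\big[1+\theta\{uv+(1-u)(1-v)\}\big]
\]
and the expression in braces lies in $[0,1]$. Let $h(p)=p(2-p)$. Its inverse $1-\sqrt{1-u}$ is not log-concave, since its logarithmic derivative tends to $+\infty$ as $u\uparrow1$. Choose $\lab=(2,7)$, $\lab^*=(4,6)$, $\pb=(0.9,0.3)$ and $\pb^*=(0.5,0.5)$. Then $h(\pb)=(0.99,0.51)$ and $h(\pb^*)=(0.75,0.75)$, and Theorem \ref{t3} gives $Y^*_{2:2}\st Y_{2:2}$.
\end{example}

The second example shows that (iv) cannot be omitted, even when all of (a)--(d) hold.

\begin{example}\label{ex2}
Let
\[
C(u,v)=uv+\tfrac13\,uv(1-u)(1-v)(1+u-v).
\]
With $\phi(t)=t(1-t)$ and $\psi(t)=t^2(1-t)$, the second term is
\[
\tfrac13\big[\phi(u)\phi(v)+\psi(u)\phi(v)-\phi(u)\psi(v)\big].
\]
It is non-negative and vanishes on the boundary of the unit square. Its mixed derivative is at least $-1$, because $|\phi'|,|\psi'|\leq1$ on $[0,1]$. Hence $C$ is a PQD copula. It satisfies \eqref{der}, since
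\[
\partial_1C-\partial_2C=(v-u)\Big[1+\tfrac13(1+u-v)\{uv+(1-u)(1-v)\}\Big]+\tfrac23\,\phi(u)\phi(v).
\]
Take $\Fb(x;\la)=e^{-x}[1-\la(1-e^{-x})]$, which is linear and decreasing in $\la\in[-1,1]$. Let $h(p)=p$, $\pb=\pb^*=(0.5,0.5)$, $\lab=(0.04,-0.04)$ and $\lab^*=(0,0)$. Then (a)--(d) and both premises of \eqref{goal} hold. At $x=\log2$ we have $F(x;\la)=\frac12+\frac{\la}{4}$, so \eqref{G2} gives
\[
{\rm P}(Y_{2:2}\leq x)-{\rm P}(Y^*_{2:2}\leq x)=\tfrac14\big[C(0.51,0.49)-C(0.5,0.5)\big].
\]
Here $C(0.51,0.49)=0.2499+0.34\,(0.2499)^2>0.2711$, whereas $C(0.5,0.5)=13/48<0.2709$. The difference is positive, so $Y^*_{2:2}\st Y_{2:2}$ fails.
\end{example}

\section*{Conclusion}
For two policies, the expressions \eqref{G1} and \eqref{G2} for the distribution function of the largest claim have the same form. A single transfer inequality therefore proves the comparison theorem of \citet{ntd}, under the labelling convention that their proof also uses. The same argument removes the PQD and log-concavity assumptions and replaces majorization of the transformed occurrence probabilities by weak submajorization.

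\end{document}
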